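# A logarithmic law for constraint preconditioners with regularized saddle-point problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study symmetric saddle-point systems with a full-rank $m\times n$ constraint block and a (2,2) block $-C$ of rank $p>0$. The preconditioner keeps the constraints, drops $C$, and has a symmetric (1,1) block $G$. Dollar, Gould, Schilders and Wathen, Comput. Optim. Appl. 36 (2007), proved that the preconditioned matrix has at least $2(m-p)$ unit eigenvalues. This leaves $n-m+2p$ others, and they raised the question of how to choose $G$.

Assume that $C$ is positive semidefinite and that the (1,1) block of the system is positive definite on a suitable subspace, and put $h=\log_2(1+p/(n-m+1))$. We find the exact multiplicity of the unit eigenvalue. We then show that some $G$ makes the preconditioned matrix diagonalizable with at most $2\lceil h\rceil+1$ distinct eigenvalues, all positive, and with at most $h+O(h/\log h)$ for large $h$. The leading constant is optimal among those $G$ that satisfy an overdamping condition: for some systems they all leave at least $h+1$ distinct eigenvalues. For the same systems no symmetric $G$ gives a minimum polynomial of degree below $h/2$.

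**Keywords** Preconditioning · Indefinite linear systems · Quadratic eigenvalue problems · Krylov subspace methods

## 1 Introduction

Interior point methods and stabilized mixed finite element methods lead to linear systems with coefficient matrix

$$\mathcal A_C=\begin{bmatrix}A&B^T\\B&-C\end{bmatrix},\tag{1.1}$$

where $A\in\mathbb R^{n\times n}$ and $C\in\mathbb R^{m\times m}$ are symmetric and $B\in\mathbb R^{m\times n}$ has rank $m$. We consider the constraint preconditioner

$$\mathcal P=\begin{bmatrix}G&B^T\\B&0\end{bmatrix},\qquad G=G^T\in\mathbb R^{n\times n}.\tag{1.2}$$

The case $C=0$ is analyzed in [14, 19], and preconditioners that retain $C$ are analyzed in [7, 8].

For $C$ of rank $p>0$, Dollar, Gould, Schilders and Wathen [9, Theorem 2.1] showed that $\mathcal P^{-1}\mathcal A_C$ has at least $2(m-p)$ unit eigenvalues, and that the others solve a quadratic eigenvalue problem. Under definiteness and overdamping conditions they obtained a positive spectrum and bounded the Krylov subspace dimension by $\min\{n-m+2p+2,\,n+m\}$. They left the choice of $G$ for further research.

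Later analyses of inexact constraint preconditioners [1, 2, 22] give regions containing the eigenvalues, and conditions for additional unit eigenvalues. The smallest count of distinct eigenvalues that we know from this literature for a general system is $p+1$, given by $G=A$ (compare [1, Remark 2.1]). The ideal block diagonal preconditioner for $C=0$, by contrast, leaves three [20]. Choosing $G$ amounts to choosing the damping matrix of a vibrating system. That problem has been studied with the aim of merging the eigenvalues [11], but a defective multiple eigenvalue need not give a minimum polynomial of low degree.

We determine what the best $G$ can achieve when $C$ is positive semidefinite and $A$ satisfies the definiteness assumption **A4** below. The answer is governed by

$$h=\log_2\frac{n-m+p+1}{n-m+1}.\tag{1.3}$$

In Sect. 2 we obtain a diagonalizable preconditioned matrix with at most $(1+o(1))h$ distinct eigenvalues as $h\to\infty$. In the worst case this is asymptotically optimal under the overdamping condition, and the order $h$ of the minimum polynomial's degree is optimal among all symmetric $G$. For example, about $\log_2 n$ eigenvalues suffice when $n=m=p$, and three suffice whenever $2m\le n+1$. Section 3 gives the consequences for Krylov subspace methods.

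Our preconditioners are ideal in the sense of [20]. The matrix $G$ depends on $A$, $B$ and $C$, and we do not claim that it is sparse or cheap to compute.

## 2 Preconditioning $\mathcal A_C$ by $\mathcal P$

We write $k=n-m$ and $r=k+p$, so that $r+1=2^h(k+1)$. The symbols $\succ$ and $\succeq$ refer to the positive semidefinite order. Our assumptions are:

**A1** $B$ has rank $m\le n$.

**A2** $C=EDE^T$ has rank $p>0$, where $E\in\mathbb R^{m\times p}$ has orthonormal columns and $D\succ0$.

**A3** The columns of $F$ are an orthonormal basis of the nullspace of $C$, and those of $N\in\mathbb R^{n\times r}$ are a basis of the nullspace of $F^TB$. If $p=m$, then $F$ is empty and $N$ is any nonsingular matrix.

**A4** $N^TAN\succ0$.

The sign conditions in **A2** and **A4** are not needed in [9, Theorem 2.1]. They hold whenever $A\succ0$ and $C\succeq0$.

Put $K=N^TB^TED^{-1}E^TBN$, which is positive semidefinite of rank $p$. We choose the basis $N$ so that

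$$N^TAN+K=I,\qquad K=\operatorname{diag}(\kappa_i),\qquad 0=\kappa_1=\dots=\kappa_k<\kappa_{k+1}\le\dots\le\kappa_r<1.$$

This choice does not involve $G$. Define

$$Q(\nu)=\nu^2I-\nu L+K,\qquad L=N^TGN+2K,\tag{2.1}$$

so that $Q(1)=N^T(A-G)N$. This is the quadratic eigenvalue problem of [9] in the variable $\nu=1/\lambda$. Its eigenvalues are the $2r$ roots of $\det Q$.

We call $G$ *overdamping* if

$$u^TLu>2\sqrt{(u^Tu)(u^TKu)}\quad\text{for all real }u\ne0.\tag{2.2}$$

This is the condition used in [9, Sect. 2.1]. It makes the eigenvalues of $Q$ real and nonnegative [10, 23]. It also makes $G$ positive definite on the nullspace of $B$, so $\mathcal P$ is nonsingular. Every $G\succeq A$ is overdamping, because then $L\succeq I+K$, while $K\prec I$.

**Theorem 2.1** *Assume that **A1**–**A4** hold and let $h$ be given by (1.3).*

1. *For every symmetric $G$ with $\mathcal P$ nonsingular, the eigenvalue 1 of $\mathcal P^{-1}\mathcal A_C$ has algebraic multiplicity exactly $2(m-p)+\dim\ker N^T(G-A)N$.*

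2. *There is a $G\succeq A$ for which $\mathcal P^{-1}\mathcal A_C$ is diagonalizable with real positive eigenvalues, of which at most $2\lceil h\rceil+1$ are distinct. If $h\ge2$, their number can also be made at most*
$$h+c_0\,h/\log h,$$
*where $c_0$ is an absolute constant.*

3. *For all $0<p\le m\le n$ there are systems with $A=I$, $B=[I\ \ 0]$, and $C\succeq0$ diagonal of rank $p$ and arbitrarily small norm, with the following properties. Every overdamping $G$ leaves at least $h+1$ distinct eigenvalues in $\mathcal P^{-1}\mathcal A_C$. Every symmetric $G$ with $\mathcal P$ nonsingular leaves a minimum polynomial of degree at least $h/2$.*

We prove statement 1 now, statement 2 in Sects. 2.1 and 2.2, and statement 3 in Sect. 2.3. Fix a matrix $U$ with $BU=F$, so that $[N\ \ U]$ is nonsingular. The first lemma refines the reduction in [9].

**Lemma 2.2** *Under **A1**–**A4**, $\det(\nu\mathcal A_C-\mathcal P)$ is a nonzero constant multiple of $(\nu-1)^{2(m-p)}\nu^{-k}\det Q(\nu)$. If $\mathcal P$ is nonsingular, then:*

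*(a) zero is a root of $\det Q$ of multiplicity exactly $k$, and $\nu Q(\nu)^{-1}$ has no pole there;*

*(b) the orders of the nonzero poles of $Q^{-1}$ sum to at most the degree of the minimum polynomial of $\mathcal P^{-1}\mathcal A_C$;*

*(c) if $GU=AU$ and each nonzero root $\nu$ of $\det Q$ has multiplicity $\dim\ker Q(\nu)$, then $\mathcal P^{-1}\mathcal A_C$ is diagonalizable.*

*Proof* Using the bases $N,E,U,F$ in that order, $\nu\mathcal A_C-\mathcal P$ is congruent to

$$\begin{bmatrix}
N^T(\nu A-G)N&(\nu-1)N^TB^TE&N^T(\nu A-G)U&0\\
(\nu-1)E^TBN&-\nu D&0&0\\
U^T(\nu A-G)N&0&U^T(\nu A-G)U&(\nu-1)I\\
0&0&(\nu-1)I&0
\end{bmatrix}.\tag{2.3}$$

Let $\nu\ne0,1$. The inverse of the trailing 2 by 2 block has a zero leading block, so eliminating it leaves the leading 2 by 2 block unchanged. Eliminating $-\nu D$ then leaves

$$\nu(I-K)-(L-2K)+(\nu-1)^2K/\nu=Q(\nu)/\nu.$$

This gives the determinant formula. Its degree is $n+m$, so $\mathcal A_C$ is nonsingular.

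The (1,1) block of the inverse of (2.3) is $\nu Q(\nu)^{-1}$. The pole orders of a resolvent are the exponents in the minimum polynomial, and a matrix and its inverse have minimum polynomials of equal degree. This proves (a) and (b).

For $\nu\ne0,1$, the nullity of (2.3) is that of $Q(\nu)$. If $GU=AU$, then (2.3) equals $\operatorname{diag}(Q(1),-D,0,0)$ at $\nu=1$. Under the hypothesis of (c), all geometric and algebraic multiplicities therefore agree. □

We also need the behaviour of $Q$ near a real eigenvalue $c\neq0$. By Rellich's theorem [13, Sect. II.6], the symmetric matrix $Q(\nu)/\nu$ has an analytic unitary diagonalization for real $\nu$ near $c$. Call the diagonal entries that vanish at $c$ the *branches at $c$*. The multiplicity of $c$ is the sum of their orders of vanishing, and the pole order of $Q^{-1}$ is the largest of these orders. Differentiating the diagonalization shows that their slopes at $c$ are the eigenvalues of the compression of

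$$I-K/c^2\tag{2.4}$$

to $\ker Q(c)$.

If $G$ is overdamping, then $c$ is a simple root of $u^TQ(\nu)u$ for every real nonzero $u\in\ker Q(c)$. The compression is then definite. Hence *for overdamping $G$, the branches at $c$ have nonzero slopes of one sign.*

*Proof of Theorem 2.1, statement 1* At $c=1$ the matrix (2.4) is positive definite, so every branch has a simple zero. The multiplicity of 1 in $\det Q$ is therefore $\dim\ker Q(1)$, and Lemma 2.2 gives the result. □

*Example 2.3* (Three eigenvalues) Let $n=2m$, $A=I$, $B=[I\ \ 0]$ and $0\prec C\preceq I$. The choice $G=A$ can leave $m+1$ distinct eigenvalues. Take instead

$$G=I+VV^T,\qquad V=\begin{bmatrix}\big((I-C)(I+2C)(2C)^{-1}\big)^{1/2}\\ C^{1/2}\end{bmatrix}.$$

Diagonalizing $C$ splits the problem into $m$ problems of order three. The one belonging to an eigenvalue $c$ of $C$ has the eigenvalue 1 and the two roots of

$$(1+c)\lambda^2-\big[1+(1+c)^2+\tfrac12(1-c)(1+2c)\big]\lambda+(1+c)=(1+c)(\lambda-\tfrac12)(\lambda-2).$$

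Thus $\mathcal P^{-1}\mathcal A_C$ is diagonalizable with eigenvalues $\frac12$, 1 and 2.

*Example 2.4* (No overdamping) Let $n=m=p=1$, $A=B=1$, $C=c>0$ and $G=2(\sqrt{1+c}-1)/c$. The only eigenvalue is $\sqrt{1+c}$, and it is defective. Here $h+1=2$, so overdamping cannot be dropped from the eigenvalue count in statement 3.

### 2.1 Analysis of the inverse quadratic eigenvalue problem

From now on, the spectrum of a symmetric matrix is written as a non-increasing vector. We use the following part of the solution of Horn's problem [15, 17]. For several summands and for real matrices, see [12, Theorems 17 and 20].

**Theorem 2.5** *Fix $r$ and $s$. As $X_1,\dots,X_s$ range over the real symmetric matrices of order $r$, the tuples formed by the spectra of $X_1,\dots,X_s$ and of $X_1+\dots+X_s$ make up a closed convex polyhedral cone.*

Let $\mathcal H$ be this cone for $s=2$. The next lemma passes from $\mathcal H$ to quadratic eigenvalue problems. It is analogous to Klyachko's passage from sums to products [16]. Its starting point, a symmetric quadratic built from two groups of real eigenvalues, is in the spirit of [18].

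Squaring the companion matrix shows that the eigenvalues $\nu_i$ of any $\nu^2I-\nu L+K$ satisfy

$$\operatorname{tr}L^2=\sum_i\nu_i^2+2\operatorname{tr}K.\tag{2.5}$$

A symmetric $L$ is therefore bounded in terms of $K$ and the $\nu_i$.

**Lemma 2.6** *Let $(\alpha,\beta,\zeta)\in\mathcal H$ with $\alpha_r\ge0\ge\beta_1$. There is a real symmetric $L$ such that $Q(\nu)=\nu^2I-\nu L+\operatorname{diag}(e^{-\zeta_i})$ has the eigenvalues $e^{-\alpha_i},e^{-\beta_i}$ $(1\le i\le r)$ and satisfies $Q(1)\preceq0$.*

*Proof* By (2.5), the set of triples for which $L$ exists is closed. We may therefore assume that $\alpha_r>0>\beta_1$, that each of $\alpha,\beta,\zeta$ has distinct entries, and that

$$\sum_{i\in I_1}\alpha_i+\sum_{i\in I_2}\beta_i\ne\sum_{i\in I_3}\zeta_i\quad\text{whenever }0<|I_1|=|I_2|=|I_3|<r.\tag{2.6}$$

To justify this, first shift $\alpha$ up and $\beta$ down by the same small amount. Diagonal matrices show that $\mathcal H$ contains $(\alpha,\beta,\alpha+\beta')$ for every rearrangement $\beta'$ of $\beta$, provided the gaps of $\alpha$ are large. So none of the finitely many excluded linear equations holds throughout $\mathcal H$. By convexity, the triples avoiding them are dense.

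Let $\mathcal T$ be the set of $\tau\in(0,1]$ for which the conclusion holds for

$$\big(\tau\alpha+(1-\tau)\mathbf 1,\ \ \tau\beta-(1-\tau)\mathbf 1,\ \ \tau\zeta\big),$$

where $\mathbf 1$ is the vector of ones. This set is closed in $(0,1]$. It suffices to show that it is nonempty and open.

*$\mathcal T$ is nonempty.* Let $X$, $Y_0$ and $X+Y_0$ have spectra $\alpha,\beta,\zeta$. For $Y$ orthogonally similar to $Y_0$, put

$$S_1=e^{-\tau X-(1-\tau)I},\qquad S_2=e^{-\tau Y+(1-\tau)I},\qquad \Delta=S_2-S_1.$$

Then $S_1\prec I\prec S_2$. Define

$$\begin{aligned}Q(\nu)&=\Delta^{1/2}(\nu I-S_1)\Delta^{-1}(\nu I-S_2)\Delta^{1/2}\\&=\Delta^{1/2}\big[(\nu I-S_2)^{-1}-(\nu I-S_1)^{-1}\big]^{-1}\Delta^{1/2}.\end{aligned}$$

The first form shows that $Q$ is monic and has the required eigenvalues. The second shows that it is symmetric and that $Q(1)\prec0$. Expanding in $\tau$ gives

$$Q(0)^{-1}=\Delta^{-1/2}(S_1^{-1}-S_2^{-1})\Delta^{-1/2}=I+\tau(X+Y)+O(\tau^2).$$

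Hence $-\tau^{-1}\log Q(0)$ extends analytically to $\tau=0$, with value $X+Y$. Its trace is always $\sum\zeta_i$, since $\det Q(0)=\det S_1\det S_2$.

At $Y_0$, the map from $Y$ to the spectrum of $X+Y$ is a submersion into this trace hyperplane. Otherwise some non-scalar symmetric $\Gamma$ commuting with $X+Y_0$ would satisfy $\operatorname{tr}\Gamma(\Xi Y_0-Y_0\Xi)=0$ for all skew-symmetric $\Xi$. Then $\Gamma$ would commute with $Y_0$ and $X$, and taking traces on one of its eigenspaces would contradict (2.6).

By the implicit function theorem, for small $\tau>0$ we can choose $Y$ so that $Q(0)$ has the eigenvalues $e^{-\tau\zeta_i}$. An orthogonal similarity makes $Q(0)$ diagonal.

*$\mathcal T$ is open.* Let $Q$ correspond to $\tau\in\mathcal T$. Its eigenvalues $\nu_i$ are simple and differ from 1, so $Q(1)\prec0$. Write

$$Q(\nu)^{-1}=\sum_{i=1}^{2r}\frac{R_i}{\nu-\nu_i},$$

where each $R_i\ne0$ is real symmetric and $Q(\nu_i)R_i=0$. When $L$ varies, $d\log\nu_i=\operatorname{tr}(R_i\,dL)$. We claim that $L\mapsto(\log\nu_i)$ is a submersion into the hyperplane $\sum\log\nu_i=\log\det Q(0)$.

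If it is not, then $\sum c_iR_i=0$ for real $c_i$ that are not all equal. The rational function $Q(\nu)\sum c_iR_i/(\nu-\nu_i)$ has no poles and tends at infinity to the symmetric matrix $\Gamma=\sum c_i\nu_iR_i$. It is therefore equal to $\Gamma$. Thus $Q(\nu)^{-1}\Gamma$ is symmetric, which means that $\Gamma$ commutes with $Q(\nu)$. Comparing residues gives $R_i\Gamma=c_iR_i$, so $\Gamma$ is not scalar.

Restrict $Q$ to an eigenspace of $\Gamma$, of dimension $s<r$. The restriction is positive definite at 0 and for large $\nu$, and negative definite at 1. It therefore has $s$ eigenvalues in $(0,1)$ and $s$ in $(1,\infty)$. Their product is the determinant of the restriction of $Q(0)$, contradicting (2.6).

This proves the claim. The implicit function theorem, with $\tau$ as a parameter, shows that $\mathcal T$ is open. □

### 2.2 Diagonal blocks with few eigenvalues

We need the "spectral tetris" construction of Casazza, Fickus, Mixon, Wang and Zhou [5], whose short proof we include. The connection between such projectors and Horn's problem appears in [3].

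**Lemma 2.7** *Let $j$ and $\ell$ be positive integers with $\gamma=\ell/j\ge2$. There is a real orthogonal projector $\Pi$ of order $\ell$ and rank $j$, with all diagonal entries $1/\gamma$, such that $\Pi_{ab}=0$ whenever $|a-b|\ge\gamma+3$.*

*Proof* We build a list of unit vectors $u_a\in\mathbb R^j$ with $\sum u_au_a^T=\gamma I$, treating the coordinates in order. Suppose that the vectors listed so far contribute $w<2$ to diagonal entry $i$. Append $\lfloor\gamma-w\rfloor$ copies of the coordinate vector $e_i$, and let $f$ be the fractional part of $\gamma-w$. If $f>0$, also append the two vectors

$$\sqrt{f/2}\,e_i\pm\sqrt{1-f/2}\,e_{i+1}.$$

They complete entry $i$, contribute $2-f\in(1,2)$ to entry $i+1$, and contribute nothing off the diagonal. At $i=j$ we have $f=0$, because $\ell-f$ is then the number of vectors listed.

The vectors that involve a given coordinate are consecutive, and there are at most $\gamma+3$ of them. Take $\Pi_{ab}=u_a^Tu_b/\gamma$. □

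Suppose that a symmetric matrix of order $r$ is partitioned with diagonal blocks $Z_0,Z_1,\dots,Z_q$, where $Z_0$ has order $k$ (possibly zero) and the other blocks are nonempty. Define its *cost* to be

$$\sum_{i=1}^q\big(1+\text{number of distinct eigenvalues of }Z_i\big).$$

The block $Z_0$ is not counted.

**Theorem 2.8** *Every real symmetric matrix of order $r$ is orthogonally similar to a partitioned matrix of cost at most $2\lceil h\rceil$. If $h\ge2$, it is also orthogonally similar to one of cost at most $h+O(h/\log h)$, with an absolute implied constant.*

*Proof* For a fixed partition, the *profile* of a symmetric matrix consists of its spectrum and the spectra of its diagonal blocks. We first show that nonnegative combinations of profiles are profiles.

After adding multiples of $I$, it is enough to consider matrices $V^TV$ with $V=[V_0\ \cdots\ V_q]$ square. The matrix $VV^T=\sum V_iV_i^T$ has the same spectrum as $V^TV$. Its summands have the spectra of the blocks $V_i^TV_i$, padded with zeros. Conversely, any summands with such spectra can be factored in this way. The assertion now follows from Theorem 2.5.

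A non-increasing vector $v$ has a *break* at $i$ if $v_i>v_{i+1}$. A nonnegative combination has breaks only where its terms do. Let $\mathbf 1_j$ consist of $j$ ones followed by zeros. Every spectrum is a multiple of $\mathbf 1$ plus a nonnegative combination of the $\mathbf 1_j$. We can therefore realize the terms of such a combination separately and count the breaks that they create in the blocks.

We use the following *binary splitting*. Given positive integers $S$ and $W$, let $s=\lceil\log_2(1+S/W)\rceil$. Split $S$ into the $s-1$ parts $W,2W,\dots,2^{s-2}W$ and a last part of size at most $2^{s-1}W$. Every integer in $[0,S+W-1]$ is then a sum of some of the parts and a remainder in $[0,W-1]$.

*First bound.* Take $S=p$ and $W=k+1$, so that $s=\lceil h\rceil$. Use the parts as the orders of $Z_1,\dots,Z_s$. Each $\mathbf 1_j$ is the spectrum of a diagonal 0–1 matrix that is scalar on these blocks, with the remaining ones in $Z_0$. No breaks occur outside $Z_0$, and the cost is $2\lceil h\rceil$.

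*Second bound.* By the first bound we may assume that $h$ is large. Put

$$t=\lceil\tfrac12\log_2h\rceil,\qquad q_0=2^t+6,\qquad W=\lfloor r/(8q_0)\rfloor,\qquad r_0=k+2q_0W.$$

Since $r+1=2^h(k+1)$, we have $W\ge k+1$ and $r_0\le r/2$.

*Step 1: flatten the middle of the spectrum.* Use one block of order $r_0$, and $s=O(\log q_0)$ blocks given by the binary splitting of $S=r-r_0$. For $j\le r/2$, realize $\mathbf 1_j$ by a diagonal 0–1 matrix that is scalar on the $s$ blocks and has fewer than $W$ ones in the other block. For $j>r/2$, do the same with zeros and ones interchanged.

We obtain $s$ scalar blocks and a block of order $r_0$. Up to a multiple of $\mathbf 1$, the spectrum of this block is

$$\sum_{0<j<W}\big(a_j\mathbf 1_j+b_j\bar{\mathbf 1}_j\big),\qquad a_j,b_j\ge0,\tag{2.7}$$

where $\bar{\mathbf 1}_j$ consists of zeros followed by $j$ entries $-1$. An orthogonal similarity within this block does not affect the other diagonal blocks. We subdivide it into block 0, of order $k$, and blocks $1,\dots,q_0$, each of order $2W$.

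*Step 2: leave one sign on each level.* For $l\geq0$ put $\rho_l=2^{tl}(k+1)$. *Level $l$* consists of the $j<W$ with $2\rho_l\le j<2\rho_{l+1}$. At most $\lceil h/t\rceil$ levels are nonempty.

If $j$ and $j'$ lie on one level and $a_j,b_{j'}>0$, extract from (2.7) the largest multiple of $j'\mathbf 1_j+j\bar{\mathbf 1}_{j'}$ that leaves both coefficients nonnegative. This makes one of them zero. After finitely many extractions, each level has either all $a_j=0$ or all $b_j=0$.

*Step 3: realize the terms.* There are three kinds. In each case the matrix described is padded with zeros to order $r_0$.

(i) Consider an extracted term $j'\mathbf 1_j+j\bar{\mathbf 1}_{j'}$. After a change of sign we may assume $j\le j'$. Take $\Pi$ from Lemma 2.7 with order $j+j'$ and rank $j$, so that $2\le\gamma\le2^t+1$. The matrix $(j+j')\Pi-jI$ has the required nonzero eigenvalues and a zero diagonal. Assign its indices cyclically to blocks $1,\dots,q_0$. Since $q_0\ge\gamma+3$, all diagonal blocks vanish, and no break is created.

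(ii) Consider $\mathbf 1_j$ with $j\le2k+1$. Use a diagonal matrix with either 0 or $k+1$ ones in block 1 and the remaining ones in block 0. For $\bar{\mathbf 1}_j$, change the sign. Together these terms create at most two breaks outside block 0.

(iii) Consider $\mathbf 1_j$ on level $l$, and put $\rho=\rho_l$. Write

$$j=j_0+\rho\sum_{i=0}^t\varepsilon_i2^i,\qquad 2\rho\le j_0<3\rho,\qquad\varepsilon_i\in\{0,1\}.$$

Place $\varepsilon_i2^i\rho$ diagonal ones in block $7+i$. This is possible because $t+7\le q_0$ and $j<W$. Next take $\Pi$ from Lemma 2.7 with order $6\rho$ and rank $j_0$, and assign its indices cyclically to blocks $1,\dots,6$. Here $\gamma\le3$, so each of these blocks receives a positive multiple of $I_\rho$. The resulting matrix is a projector of rank $j$.

Breaks occur only at position $\rho$ in blocks $1,\dots,6$ and at position $2^i\rho$ in block $7+i$. These $t+7$ positions depend on the level but not on $j$. For $\bar{\mathbf 1}_j$ we change the sign, which reflects the positions. By Step 2, each level creates at most $t+7$ breaks.

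Each counted block costs two plus its number of breaks. The total cost is therefore at most

$$2s+2q_0+2+(t+7)\lceil h/t\rceil=h+O(h/t+2^t)=h+O(h/\log h).\qquad\square$$

*Proof of Theorem 2.1, statement 2* Put $\zeta_i=-\log\kappa_i>0$ for $i>k$, and $\zeta_i=\zeta_{k+1}$ for $i\le k$. Let $Z$ be a matrix with spectrum $\zeta$ supplied by Theorem 2.8, using the better of the available bounds. Let its blocks have spectra $z^{(0)},\dots,z^{(q)}$.

With the same partition, put $J=\operatorname{diag}(qI,(q-1)I,\dots,0)$. For large $\sigma>0$, let $\beta(\sigma)$ be the spectrum of $-\sigma J$, and set

$$\alpha(\sigma)=\big(z^{(0)}+q\sigma\mathbf 1,\ z^{(1)}+(q-1)\sigma\mathbf 1,\ \dots,\ z^{(q)}\big).$$

First-order perturbation theory shows that $Z+\sigma J$ has spectrum $\alpha(\sigma)+o(1)$ as $\sigma\to\infty$. Since $Z=(Z+\sigma J)-\sigma J$, the distance from $(\alpha(\sigma),\beta(\sigma),\zeta)$ to $\mathcal H$ tends to zero.

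The cone $\mathcal H$ is defined by the nonnegativity of finitely many linear forms. On our triple, each form is an affine function of $\sigma$ with nonnegative lower limit, so it is nonnegative for large $\sigma$. Fix such a $\sigma$. Then $(\alpha,\beta,\zeta)\in\mathcal H$ and $\beta_1=0$, while $\alpha_r\ge\zeta_r>0$ by interlacing.

As $(\mathbf 1_k,0,\mathbf 1_k)\in\mathcal H$, Lemma 2.6 applies to $(\alpha+T\mathbf 1_k,\beta,\zeta+T\mathbf 1_k)$ for every $T>0$. Let $T\to\infty$, using (2.5) to pass to a convergent subsequence. We obtain a symmetric $L$ for which $Q(\nu)=\nu^2I-\nu L+K$ satisfies $Q(1)\preceq0$.

The nonzero eigenvalues of $Q$ are the $e^{-\alpha_i}$ with $i>k$, and the $e^{-\beta_i}$. The latter take at most $q+1$ values, one of which is 1. So the number of distinct nonzero eigenvalues is at most one more than the cost of $Z$.

Define $G$ by

$$[N\ \ U]^T(G-A)[N\ \ U]=\operatorname{diag}(-Q(1),0).$$

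Then (2.1) holds, $G\succeq A$ and $GU=AU$. Since $G$ is overdamping, $\mathcal P$ is nonsingular and all branches have simple zeros. By Lemma 2.2, $\mathcal P^{-1}\mathcal A_C$ is diagonalizable, and its distinct eigenvalues are the reciprocals of those just counted. □

### 2.3 Lower bounds

Throughout this subsection **A1**–**A4** hold, and $G$ is any symmetric matrix for which $\mathcal P$ is nonsingular. For real $\nu\ne0$ with $Q(\nu)$ nonsingular, let $\xi(\nu)$ be the number of negative eigenvalues of the matrix $Q(\nu)$.

A *decoupling* of $Q$ is a factorization $\det Q=g_1\cdots g_r$ into real monic quadratics with three properties:

- the numbers $\kappa_i'=g_i(0)$ satisfy $0=\kappa_1'=\dots=\kappa_k'<\kappa_{k+1}'\le\dots\le\kappa_r'$;
- exactly $\xi(\nu)$ of the $g_i(\nu)$ are negative, wherever $\xi(\nu)$ is defined;
- with $\log^+x=\log\max\{1,x\}$,

$$\sum_i\log^+(\kappa_i'/\theta)\le\sum_i\log^+(\kappa_i/\theta)\quad\text{for all }\theta>0.\tag{2.8}$$

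Inequality (2.8) plays the role of Lidskii's inequality for sums of symmetric matrices. We obtain it from a flow modelled on Brockett's double bracket equation [4]. Isospectral flows were used to decouple quadratic pencils in [6].

**Lemma 2.9** *A decoupling of $Q$ exists.*

*Proof* Starting from the given $L$ and $K$, solve

$$\dot L=\Xi K-K\Xi,\qquad \dot K=L\Xi K-K\Xi L,\qquad\text{where }\Xi=KL-LK.$$

Both matrices stay symmetric. As $\dot K=(L\Xi)K+K(L\Xi)^T$, the matrix $K$ evolves by congruence and stays positive semidefinite of rank $p$. For $\nu\ne0$, direct multiplication gives

$$\dot Q(\nu)=VQ(\nu)+Q(\nu)V^T,\qquad V=K\Xi/\nu,\qquad\operatorname{tr}V=0.$$

Hence $\det Q$ and $\xi$ are constant along the flow.

Let $\psi$ be smooth on a neighbourhood of $[0,\infty)$, with $\omega(x)=x\psi'(x)$ nondecreasing on $[0,\infty)$. In an orthonormal eigenbasis of the current $K$, with current eigenvalues $\kappa_i$,

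$$\frac{d}{dt}\operatorname{tr}\psi(K)=\operatorname{tr}\big[(\omega(K)L-L\omega(K))\Xi\big]=-\sum_{i,j}\big(\omega(\kappa_i)-\omega(\kappa_j)\big)(\kappa_i-\kappa_j)L_{ij}^2\le0.$$

In particular, $\frac d{dt}\operatorname{tr}K=-\|\Xi\|_F^2$. Thus $K$ is bounded, and so is $L$ by (2.5). The solution therefore exists for all positive time, and $\|\Xi\|_F^2$ is integrable.

Along some sequence of times, $(L,K)$ converges to a commuting pair. Diagonalizing this pair gives quadratics $g_i$ with nonnegative constant terms, product $\det Q$, and the required signs. At least $k$ constant terms vanish because the rank cannot increase in the limit, and at most $k$ vanish by Lemma 2.2(a).

Finally, take $\psi(x)=s^{-1}\log(1+(x/\theta)^s)$ and let the integer $s$ tend to infinity. This gives (2.8). □

Let $\chi(\theta)$ be the number of the original $\kappa_1,\dots,\kappa_r$ that are at most $\theta$.

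**Lemma 2.10** *Let $d$ be the degree of the minimum polynomial of $\mathcal P^{-1}\mathcal A_C$. There is a decoupling in which $g_{k+1},\dots,g_r$ can be divided into at most $2d$ groups, each consisting of at most $\chi(g(0))$ copies of a single quadratic $g$. If $G$ is overdamping and $\mathcal P^{-1}\mathcal A_C$ has $d'$ distinct eigenvalues, then $d'-1$ groups suffice.*

*Proof* Among the finitely many decouplings, choose one that minimizes $\sum\kappa_i'$. For $i>k$, real roots of $g_i$ have the same sign. We discuss positive roots only, since replacing $(\nu,L)$ by $(-\nu,-L)$ deals with negative ones.

No two factors have root pairs $(b_1,a_1)$ and $(b_2,a_2)$ with

$$0<b_1<b_2\le a_1<a_2.\tag{2.9}$$

Otherwise we could replace these pairs by $(b_1,a_2)$ and $(b_2,a_1)$. This preserves the product of the factors and the sign counts. The new constant terms lie strictly between the old ones and have the same product. By convexity (2.8) is preserved, while $\sum\kappa_i'$ decreases, a contradiction.

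Let $g$ be a factor with $g(0)>0$ that occurs $w$ times.

*Case 1: $g$ has non-real roots $c,\bar c$.* Let $s$ be the pole order of $Q^{-1}$ at $c$. By the local Smith form, $w\le s\dim\ker Q(c)$. For $u\in\ker Q(c)$, the imaginary part of $u^*Q(c)u/c=0$ gives $u^*Ku=|c|^2u^*u$. By the minimax principle, $\dim\ker Q(c)\le\chi(|c|^2)$. So $s$ groups suffice for $g$.

*Case 2: $g$ has a double root $c>0$.* Again let $s$ be the pole order at $c$. Suppose that $w_1$ branches at $c$ have negative slope and $w_2$ have nonnegative slope. By (2.4), $w_2\le\chi(c^2)$.

Let $\mu$ be the multiplicity of $c$, and put $\delta=\xi(c+)-\xi(c-)$. The branches give $\mu\le w_1+sw_2$ and $\delta\ge w_1-w_2$. The decoupling gives $\mu\ge2w+|\delta|$. Hence

$$2w\le(s+1)w_2\le2s\,\chi(c^2),$$

and $s$ groups suffice for $g$. If $G$ is overdamping, then $|\delta|=\mu$, so this case does not occur.

*Case 3: $g$ has roots $0<b<a$.* Since (2.9) is excluded, any factor that is negative just to the right of $a$ has its smaller root at most $b$. It is therefore also negative just to the right of $b$. This gives $\xi(b+)\ge\xi(a+)+w$.

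By continuity, $Q(b)$ has at least $\xi(b+)$ nonpositive eigenvalues, and $Q(a)$ has at least $r-\xi(a+)$ nonnegative eigenvalues. The corresponding spectral subspaces meet in dimension at least $w$. On their intersection, the quadratic form of

$$bQ(a)-aQ(b)=(a-b)(abI-K)$$

is nonnegative. Hence $w\le\chi(ab)$, and one group suffices for $g$.

It remains to count the distinct intervals $[b,a]$ in Case 3. Because (2.9) is excluded, no point is both a left and a right endpoint. Moreover, each interval is the longest one at its left endpoint or the longest one at its right endpoint, since two longer intervals would satisfy (2.9). An interval of maximal length is the longest at both. So, if there are any intervals, there are fewer of them than distinct positive eigenvalues of $Q$.

By Lemma 2.2(b), Cases 1 and 2 need at most $d$ groups in total. Case 3, over both half-axes, also needs at most $d$. For overdamping $G$ only Case 3 with positive roots occurs, and it needs at most $d'-1$. □

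*Proof of Theorem 2.1, statement 3* Take $A=I$, $B=[I\ \ 0]$ and $C=\operatorname{diag}(c_1,\dots,c_p,0,\dots,0)$, where

$$c_i=\exp\big(\varepsilon(p+1)^i\big)-1,\qquad\varepsilon>0.$$

Then $\|C\|\to0$ as $\varepsilon\to0$. The nonzero $\kappa_j$ are the numbers $1/(1+c_i)$, so $\kappa_j=\kappa_{j+1}^{\,p+1}$ for $k<j<r$.

Every decoupling satisfies

$$\chi(\kappa_j')\le j\qquad(k<j\le r).\tag{2.10}$$

This is trivial for $j=r$. If it failed for some $j<r$, then $\kappa_j'\ge\kappa_{j+1}$, and (2.8) with $\theta=\kappa_j$ would give

$$(r-j+1)\log(\kappa_{j+1}/\kappa_j)\le(r-j)\log(1/\kappa_j).$$

This says that $\kappa_{j+1}^{\,r-j+1}\le\kappa_{j+1}^{\,p+1}$, which is false because $r-j+1\le p$ and $0<\kappa_{j+1}<1$.

Order the groups of Lemma 2.10 by nondecreasing constant term, and number the factors accordingly. If a group begins with $g_j$, it has at most $j$ members by (2.10). So the next group begins at an index at most $2j$. The first group begins at $k+1$, and hence $R$ groups can cover all the factors only if $r+1\le2^R(k+1)$. That is, $R\ge h$.

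Lemma 2.10 now gives $2d\ge h$ in general, and $d'-1\ge h$ for overdamping $G$. □

## 3 Convergence

In exact arithmetic, GMRES applied to a nonsingular matrix terminates when the iteration count reaches the dimension of the Krylov subspace [21]. This dimension is at most the degree of the minimum polynomial, with equality for almost every initial residual.

**Definition 3.1** For a system satisfying **A1**–**A4**, minimize the degree of the minimum polynomial of $\mathcal P^{-1}\mathcal A_C$ over all symmetric $G$ with $\mathcal P$ nonsingular. Let $d(n,m,p)$ be the largest value of this minimum over systems with the given $n$, $m$ and $p$. Define $d_{\rm o}(n,m,p)$ in the same way, allowing only overdamping $G$.

**Theorem 3.2** *For all $0<p\le m\le n$,*

$$h/2\le d(n,m,p)\le d_{\rm o}(n,m,p)\le2\lceil h\rceil+1.$$

*If $h\ge2$, then*

$$h+1\le d_{\rm o}(n,m,p)\le h+c_0\,h/\log h.$$

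*If $2\le p\le n-m+1$, then $d(n,m,p)=d_{\rm o}(n,m,p)=3$.*

*Proof* The inequalities follow from statements 2 and 3 of Theorem 2.1. If $p\le n-m+1$, then $h\le1$, so both quantities are at most three.

Suppose that some $G$ gives degree at most two. By Lemma 2.2, there is a monic quadratic $g(\nu)=\nu^2+a\nu+b$ for which $\nu g(\nu)Q(\nu)^{-1}$ is a polynomial. Its behaviour at infinity shows that it equals $\nu I+H$ with $H$ symmetric. Comparing coefficients in $Q(\nu)(\nu I+H)=\nu g(\nu)I$ gives

$$KH=0,\qquad K-LH=bI.$$

Thus $HK=0$, and multiplying the second equation on the right by $K$ gives $K^2=bK$. All the nonzero $\kappa_i$ must therefore be equal. When $p\ge2$, this fails for the systems of Sect. 2.3. □

*Remark 3.3* Along a family of problem sizes, $d(n,m,p)$ stays bounded if and only if $p/(n-m+1)$ does. The lower bounds persist for arbitrarily small $\|C\|$. They concern exact termination, so they are consistent with the eigenvalue clustering for small $\|C\|$ described in [9, Sect. 3.1].

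## 4 Conclusion and further research

Under **A1**–**A4**, we have replaced the lower bound of [9] on the multiplicity of the unit eigenvalue by an equality. We have also shown that a suitable $G$ gathers the whole spectrum into at most $2\lceil h\rceil+1$ positive semisimple eigenvalues, and into at most $(1+o(1))h$ as $h\to\infty$. In the worst case, the leading constant 1 is optimal among overdamping $G$, and no symmetric $G$ reduces the degree of the minimum polynomial below $h/2$.

Two questions remain open. For unrestricted symmetric $G$, our bounds place the leading constant between $\frac12$ and 1 without determining it. Our construction also gives no control over the sparsity of $G$ or the conditioning of the eigenvectors, and it would be useful to know how much of the reduction survives when these are constrained.
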